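# The price of reliable watermarking under edits: matching bounds for finite-context LLMs

Claude

*Autonomous unpublished manuscript*

## Abstract

WaterMax watermarks a text by keeping one of $n$ drafts for each of its $N$ chunks. In its attack model, the probability of a miss does not depend on the text length $L$. This paper determines what can be guaranteed when the attacker may insert, delete or substitute $\delta L$ tokens. For every LLM with a finite context and positive token probabilities, the least value of $N\log n$ giving false-alarm probability $P_{FA}$ and miss probability $e^{-\kappa}$ is
$$\Theta\big(\log(1/P_{FA})+\delta\,\kappa\log(L/\kappa)\big).$$
This holds when $\delta$ is small, $\delta\log(L/\kappa)$ is large, $\kappa\ge8$ and $e^{-cL}\le P_{FA}\le 1/8$, with constants depending on the LLM. The lower bound covers every detector and every generator, with a Kullback-Leibler divergence in place of $N\log n$. Its attack uses the LLM but not the key, and is not claimed to be efficient. An exactly distortion-free selection rule with an ideal random key attains the bound.

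## 1 Introduction

A watermark lets the owner of a large language model (LLM) recognize the texts it has produced. Human writing must rarely be flagged, and generated writing must rarely escape detection after editing. False alarms can be controlled exactly. Misses are harder to control, because they depend on the attacker.

WaterMax, by Giboulot and Furon [1], offers an unusual guarantee on misses. Its selection step puts at most $N\log n$ nats into the text, however long the text is. Yet its Proposition 5.2 predicts a miss probability that decays exponentially in $N$ and does not depend on the text length, even when a constant fraction of the token scores is destroyed. This raises the question of whether some detector delivers such a guarantee against a constant fraction of actual edits.

This paper shows that none does for finite-context LLMs with positive token probabilities, and finds the best possible replacement. In the parameter range of Theorem 3.1, the contributions are:

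- **A lower bound for all schemes.** A miss probability $e^{-\kappa}$ under $\delta L$ edits costs $\Omega(\delta\kappa\log(L/\kappa))$ nats (Sect. 4). The costs of reliability and of length multiply. For instance, selecting among complete texts needs $L^{\Omega(\delta\log L)}$ drafts to reach a miss probability $1/L$.
- **A matching scheme.** It keeps the chunks and drafts of WaterMax and changes the score. It is exactly distortion-free, and its detector does not query the LLM (Sect. 5).
- **A separation from substitutions.** Without insertions and deletions, the cost does not grow with $L$ (Prop. 5.2).

## 2 Related Work

**Watermarking by selection.** The robustness analysis of [1] assumes independent token scores, a fixed proportion of which survives the attack. Bahri and Wieting [2] make the selection distortion-free under an independence assumption on the hashed windows. Yossef, Patashnik and Zamir [3] use Gumbel selection among drafts that may share a semantic code. Our selection step extends this idea to drafts described by distributions. Our score combines MinHash for distributions [4, 5] with the exponential mechanism [6], in the spirit of exponentially shifted clustering [7].

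**Robustness to edits.** Kuditipudi et al. [8] align the text with a key sequence. Golowich and Moitra [9] and Mazor, Morgan and Pass [10] resist a constant fraction of edits under cryptographic assumptions. These works do not try to minimize the information embedded. On the negative side, Zhang et al. [11] remove watermarks by a random walk whose mixing is assumed and which may end far from the original text. Francati et al. [12] find the substitution rate beyond which nothing survives. We know of no published bound that ties the miss exponent to the text length at small edit rates.

**Geometry of edit distance.** Khot and Naor [13], Krauthgamer and Rabani [14], and Andoni and Krauthgamer [15] combine noise with cheap shifts to prove non-embeddability and communication bounds. Stronger distortion bounds hold on specially built sets of words [16]. We also combine noise with shifts. However, these results compare averages, whereas we must bound a very small probability from below.

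**Reverse hypercontractivity.** The usual tool for that purpose is due to Borell [17]. Mossel, Oleszkiewicz and Sen [18] derive it from modified log-Sobolev inequalities. Proposition 4.2 derives a form of it from a spectral gap alone, for a chain stopped at a random time. Like theirs, its proof uses Stroock-Varopoulos comparisons.

## 3 Main Idea: Paying for each chance of survival

Logarithms are natural, and $\mathrm{ed}$ is the edit distance with unit costs. For a given prompt, the LLM defines a law $p$ on $\mathcal V^L$, where $2\le|\mathcal V|<\infty$. We call the LLM *finite-context* if its next-token distribution is a fixed function of the last $\omega$ tokens and gives every token positive probability.

A *scheme* consists of a random key $k$, a generator that outputs $X\in\mathcal V^L$, and a detector that accepts a set $A_k$ of texts. Any coins of the detector are part of the key. An *attack at rate $\delta$* is a randomized map from $X$ to a text $Y$ that always satisfies $\mathrm{ed}(X,Y)\le\delta L$. It may depend on the LLM and the scheme, but it observes only $X$.

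A scheme *achieves* $(P_{FA},\kappa,\delta)$ if:

- a text drawn from $p$ independently of $k$ is accepted with probability at most $P_{FA}$;
- under every attack at rate $\delta$, the text $Y$ is accepted with probability at least $1-e^{-\kappa}$.

The *budget* of a scheme is
$$\mathcal D=\mathbb E_k\,\mathrm{KL}(P_{X|k}\,\|\,p).$$
For a distortion-free scheme, meaning that $X\sim p$ on average over the key, this is the mutual information between key and text. Keeping one of $n$ sampled drafts in each of $N$ chunks gives $P_{X|k}\le n^Np$ by a union bound, hence $\mathcal D\le N\log n$. The variant of [1] that retains $m$ candidates adds at most $\log m$.

**Theorem 3.1.** *For every finite-context LLM there are constants $C,\delta_0>0$ with the following property. Suppose that*
$$\kappa\ge8,\qquad \delta\le\delta_0,\qquad \delta\log(L/\kappa)\ge C,\qquad e^{-L/C}\le P_{FA}\le 1/8 .$$
*Then the least budget of a scheme achieving $(P_{FA},\kappa,\delta)$ is within a factor $C$ of*
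$$\log(1/P_{FA})+\delta\kappa\log(L/\kappa).\tag{1}$$
*The same holds for the least $N\log n$ among distortion-free schemes that select drafts.*

The theorem follows from Propositions 4.3 and 5.1.

Here is the intuition for (1). A mark that can be located in a chunk of $\ell$ tokens spans about $\log\ell$ tokens. It suffers about $\delta\log\ell$ edits, and protecting it costs as many nats. The attacker can still destroy it with constant probability by editing some places more heavily than others. The generator therefore needs about $\kappa$ marks, so that $\ell=L/\kappa$. The next section proves that no other design does better.

## 4 Editing blocks of text

### 4.1 From tokens to seeds

Sample each token by applying the inverse c.d.f. of its context to a uniform number in $[0,1)$. Cutting $[0,1)$ at the breakpoints of all contexts gives a finite alphabet $\Sigma$ of *seeds*, with law $\pi$. Let $\Phi_\sigma(v)$ be the text produced by the seeds $v$ from the context $\sigma$. We drop $\sigma$ when it is given by the prompt, so that $\Phi$ maps $\pi^L$ to $p$.

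For $v,v'\in\Sigma^B$, set
$$d(v,v')=\max_{\sigma,\sigma'}\ \mathrm{ed}\big(\Phi_\sigma(v),\Phi_{\sigma'}(v')\big)\le B .$$
This quantity is symmetric and satisfies the triangle inequality.

### 4.2 Forgetting quickly with few edits

Resampling each seed at unit rate gives a Markov chain with spectral gap 1. Insertions and deletions gain a logarithmic factor at the same order of cost.

**Proposition 4.1.** *Let $B_0=2^{500}$ and $B_{i+1}=B_i^2$. For each $B=B_i$, there is a continuous-time chain $(V_t)$ on $\Sigma^B$, reversible for $\pi^B$, with spectral gap at least $\frac14\log B$. In stationarity,*
$$\mathbb E\,d(V_0,V_t)\le C_1(1+tB),$$
*where $C_1\ge1$ depends only on the finite-context LLM.*

Appendix A gives the proof.

### 4.3 Editing for a random time

At a fixed time, a spectral gap controls correlations, which is not enough for small miss probabilities. We instead run the chain for an independent exponential time in each block, so that every block has a chance of being edited heavily.

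Write the semigroup as $e^{-t\mathcal L}$. Stopping at an exponential time of mean $\tau$ gives the Markov kernel $K=(I+\tau\mathcal L)^{-1}$.

**Proposition 4.2.** *Let a reversible chain on a finite space $(\Omega,\nu)$ have spectral gap at least $\gamma$, and suppose that $q=\gamma\tau/4\ge2$. For every $M$ and every positive function $g$ on $\Omega^M$, with expectations under $\nu^M$,*
$$\mathbb E\big[(K^{\otimes M}g)^{-q}\big]\le\exp(-q\,\mathbb E\log g).\tag{2}$$

Appendix B gives the proof. With $\tau$ of order $\delta$, the exponent $q$ has order $\delta\log B$. Inequality (2) then says that the texts escaping detection with probability below $e^{-\kappa}$ have mass $e^{-\Omega(q\kappa)}$ under the LLM. A generator needs $\Omega(q\kappa)$ nats to reach them.

**Proposition 4.3.** *For every finite-context LLM there are $c,C>0$ with the following property. If $\kappa\ge8$, $P_{FA}\le1/8$, $\delta\le 1$ and $\delta\log(L/\kappa)\ge C$, then every scheme achieving $(P_{FA},\kappa,\delta)$ has*
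$$\mathcal D\ge\max\big\{\tfrac12\log(1/P_{FA}),\ c\,\delta\kappa\log(L/\kappa)\big\}.$$

Appendix C gives the proof. The same attack works against all schemes, including those whose detector knows the LLM and the prompt.

## 5 Robust embedding and detection

This section assumes only that every next-token probability is at most $e^{-H}$, for a known $H>0$. The context may be unbounded. Every finite-context LLM satisfies this assumption.

### 5.1 Embedding

There are $N$ chunks of $\ell=\lfloor L/N\rfloor$ tokens, and any remaining tokens are sampled normally. Write $x[t]$ for the window of $w$ tokens starting at position $t$. For $v,z\in\mathcal V^w$, define
$$R(v,z)=\frac{e^{-\eta\,\mathrm{ed}(v,z)}}{\sum_{z'}e^{-\eta\,\mathrm{ed}(v,z')}} .$$
The *profile* $a_x$ of a draft $x$ is the average of $R(x[t],\cdot)$ over its $\ell-w+1$ windows. The key consists of independent standard exponential variables $\xi_{i,z}$, for $i\le N$ and $z\in\mathcal V^w$. Chunk $i$ is produced as follows.

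1. Sample drafts $x_1,\dots,x_n$, and let $\bar a$ be the average of their profiles.
2. Compute $Z=\arg\min_z \xi_{i,z}/\bar a(z)$.
3. Keep $x_j$ with probability $a_{x_j}(Z)/(n\bar a(Z))$.

### 5.2 Detection

Pad the received text $y$ on the right with a fixed token. For $0\le j<2N$, let $b_j$ be the average of $R(y[t],\cdot)$ over $j\ell<t\le(j+3)\ell$. Set
$$S_{i,j}=\min_z \xi_{i,z}/b_j(z),\qquad \theta=P_{FA}^{2/N}/256 .$$
The detector accepts if there are $j_1\le\dots\le j_N$ such that $S_{i,j_i}\le\theta$ for at least $N/2$ values of $i$. Dynamic programming decides this.

**Proposition 5.1.** *There are $C,\delta_0>0$, depending only on $|\mathcal V|$ and $H$, with the following property. If $\ell\ge C$, $\delta\le\delta_0$ and $P_{FA}\ge e^{-L/C}$, one can choose $w$, $\eta$ and*
$$n\le C\,\ell^{C\delta}P_{FA}^{-C/N}$$
*so that:*

- *the scheme is exactly distortion-free;*
- *every fixed text is accepted with probability at most $P_{FA}$;*
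- *the miss probability is at most $e^{-N}$ under every attack at rate $\delta$.*

Appendix D gives the proof. Taking $N=\lceil\kappa\rceil$ gives
$$N\log n=O\big(\kappa+\log(1/P_{FA})+\delta\kappa\log(L/\kappa)\big),$$
which is of order (1) in the range of Theorem 3.1. Embedding and detection take a number of operations polynomial in $L$ and $P_{FA}^{-1/N}$.

### 5.3 Substitutions only

**Proposition 5.2.** *There are $C,\delta_1>0$, depending only on $H$, with the following property. If $\ell\ge C$, a distortion-free scheme with $n\le C$ has false-alarm and miss probabilities at most $e^{-N}$ under every attack that makes at most $\delta_1L$ substitutions and no other edit.*

Appendix E gives the proof. The budget is then $O(\kappa+\log(1/P_{FA}))$. The growth of (1) with $L$ is therefore due to insertions and deletions.

## 6 Assumptions

**Relation to the model of [1].** Theorem 3.1 does not contradict the computation in [1, Prop. 5.2]. It shows that the hypotheses of that computation cannot all persist as $L$ grows. For hash windows this is easy to see: independent scores need long windows, and an attacker can touch every long window. The theorem shows that no other score avoids a loss, and quantifies it.

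**Limits of the result.** The constants are large. Those of the lower bound depend on the time the LLM takes to forget its context, which may be exponential in $\omega$. The result is therefore asymptotic, and says nothing about the 256-token experiments of [1]. The attack needs the token probabilities, and we give no efficient implementation. Distortion-freeness refers to one text and an ideal random key.

## 7 Conclusion

For finite-context LLMs, in the range of Theorem 3.1, each nat of reliability under edits costs $\Theta(\delta\log(L/\kappa))$ nats of watermark. No design can offer a guarantee independent of the text length at a fixed budget. The chunk-and-draft design of WaterMax is nevertheless optimal up to constants once its score and selection rule are replaced. An efficient attack and usable constants remain open.

## A Proof of Proposition 4.1

A *move* is a Markov kernel $T$ that preserves the product law. Running it at rate $\rho$ means running $T$ and its time reversal at rate $\rho/2$ each. This keeps the chain reversible. It adds to $\langle f,\mathcal Lf\rangle$ the nonnegative term
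$$\rho\langle f,(I-T)f\rangle=\tfrac\rho2\,\mathbb E\big(f(V)-f(V')\big)^2,$$
where $(V,V')$ is one stationary step of $T$.

Let $\mathcal Z(\mathcal L,s)=\sum_j e^{-s\mu_j}$, where the $\mu_j$ are the eigenvalues of $\mathcal L$ on mean-zero functions. Put
$$\lambda_i=\log B_i,\qquad s_0=1,\qquad s_{i+1}=s_i+4\log(12\lambda_i^4)/\lambda_i .$$
The first increment is below $0.3$, and successive increments have ratio below $0.6$, so $s_i\le2$. We construct $\mathcal L_i$ on $\Sigma^{B_i}$ such that
$$\mathrm{gap}(\mathcal L_i)\ge\lambda_i/4,\qquad \mathcal Z(\mathcal L_i,s_i)\le1.\tag{3}$$

For $\mathcal L_0$, resample each seed at rate $\rho_0=\log(2|\Sigma|B_0)$. The gap is $\rho_0$, and $\mathcal Z(\mathcal L_0,1)\le(1+|\Sigma|e^{-\rho_0})^{B_0}-1<1$.

Now assume (3), and write $B=B_i$, $\lambda=\lambda_i$ and $s=s_{i+1}$. The two parts of (3) give
$$\mathcal Z(\mathcal L_i,s)\le 1/(12\lambda^4).\tag{4}$$
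View a word of length $B^2$ as $B$ blocks, and run $\mathcal L_i$ in each block. We add two kinds of moves.

**Splices.** For $a,b\in\{1,\dots,B\}$, the move $T_{a,b}$ deletes those of the blocks $a,\dots,a+b-1$ that exist, then appends fresh blocks to restore the length. Run it at rate $1/(\lambda^2b^2)$. Call the resulting generator $\mathcal L'$.

Fix an orthonormal eigenbasis of $\mathcal L_i$ on mean-zero functions. An orthonormal basis of the mean-zero functions of the blocks $v_1,\dots,v_B$ is given by
$$\phi_1(v_{g_1})\,\phi_2(v_{g_1+g_2})\cdots\phi_m(v_{g_1+\dots+g_m}).$$
Here $m\ge1$, the $\phi_j$ belong to the eigenbasis, and the gaps $g_j\ge1$ sum to at most $B$.

The block chains multiply this function by $\sum_j\mu(\phi_j)$. For fixed $b$ and $j$, exactly $g_j$ values of $a$ make $T_{a,b}$ replace $g_j$ by $g_j+b$. The result is zero if the gaps then sum to more than $B$. The values $a>\sum_jg_j$ have no effect. Hence $\mathcal L'$ does not mix different sequences $(\phi_1,\dots,\phi_m)$.

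Fix one such sequence, and let $f$ have coefficients $c(g)$, extended by zero to all positive gap vectors. With $e_j$ the $j$-th unit vector,
$$\sum_a\langle f,(I-T_{a,b})f\rangle=\sum_{j,g}g_j\,c(g)\big(c(g)-c(g+be_j)\big)\ge\frac12\sum_{j,g}g_j\big(c(g)-c(g+be_j)\big)^2 .$$
The inequality holds because $\sum_g g_jc(g+be_j)^2\le\sum_gg_jc(g)^2$.

Partition $\{1,\dots,B\}$ into consecutive intervals. The interval starting at $t$ has length $\max(1,\lfloor t/(2\lambda^3)\rfloor)$, and the last one is truncated. Starting points grow by a factor at least $1+1/(4\lambda^3)$, so there are at most $1+5\lambda^4$ intervals.

Consider an interval $J$ that starts at $t$ and has $|J|\ge2$. Fix all gaps but one. The pairs of values inside $J$ contribute to the form of the splices at least
$$\frac{t}{2\lambda^2|J|^2}\sum_{g<g'\in J}\big(c(g)-c(g')\big)^2=\frac{t}{2\lambda^2|J|}\sum_{g\in J}\big(c(g)-\bar c_J\big)^2\ge\lambda\sum_{g\in J}\big(c(g)-\bar c_J\big)^2,$$
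where $\bar c_J$ is the mean on $J$.

Let $P$ be the projection that averages over each interval. On this sequence, the form of $\mathcal L'$ dominates the restriction to a subspace of $(\mathbb R^B)^{\otimes m}$ of the form of
$$\sum_{j=1}^m\big[\mu(\phi_j)+\lambda(I-P)_j\big],$$
where $(I-P)_j$ acts on the $j$-th gap. Moreover,
$$\operatorname{tr}e^{-s\lambda(I-P)}\le1+5\lambda^4+Be^{-\lambda}\le6\lambda^4 .$$
By the min-max principle and (4), summing over all sequences gives
$$\mathcal Z(\mathcal L',s)\le\sum_{m\ge1}\big(6\lambda^4\mathcal Z(\mathcal L_i,s)\big)^m\le1 .$$
Since $s\le2$, the $(B+1)$-th smallest eigenvalue of $\mathcal L'$ on mean-zero functions is at least $\lambda/2$.

**Refresh.** Let $\nu=\pi^{B^2}$, and let $F=(f_1,\dots,f_B)$ be orthonormal eigenfunctions for the $B$ smallest of these eigenvalues. For $V'\sim\nu$, put $Z=F(V')+G$, where $G$ is an independent standard Gaussian vector. Then $Z$ has mean zero and covariance $2I$. Its mutual information with $V'$ is therefore at most $\frac B2\log2$.

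Marton's inequality [19] states that a product law $\nu$ on $r$ coordinates can be coupled with any law $\mu$ at expected Hamming distance at most $\sqrt{r\,\mathrm{KL}(\mu\|\nu)/2}$.

The move is as follows. Given $V$, draw $Z$ independently from its marginal law. Then draw $V'$ given $V$ from Marton's coupling of $\nu$ with $\nu(\cdot\mid Z)$. The pair $(V',Z)$ has the law described above, so the move preserves $\nu$. By Jensen's inequality, it changes at most $B^{3/2}$ seeds on average.

For a function $f$, let $\hat f=(\langle f,f_j\rangle)_{j\le B}$. Since $Z$ is independent of $V$,
$$\mathbb E\big[(f(V')-f(V))\,\hat f\cdot Z\big]=|\hat f|^2,\qquad \mathbb E(\hat f\cdot Z)^2=2|\hat f|^2 .$$
Cauchy-Schwarz gives $\mathbb E(f(V')-f(V))^2\ge|\hat f|^2/2$. Running the move at rate $2\lambda$ thus adds at least $\frac\lambda2|\hat f|^2$ to the form.

The resulting generator $\mathcal L_{i+1}$ has gap at least $\lambda/2=\lambda_{i+1}/4$. Adding a move cannot increase $\mathcal Z$, so (3) holds for $i+1$.

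**Cost.** The leftmost cell of $[0,1)$ yields the first token of $\mathcal V$ in every context. Hence $\omega$ consecutive copies of this seed reset the context. Let $r_j$ count the seeds after position $j$ until such a run, lying entirely after $j$, is completed or the word ends. Under the product law, $\mathbb Er_j^2=O(1)$.

Suppose that $v'$ is obtained from $v$ by $h$ edits, and that the runs of copied seeds begin just after the positions in a set $J$. Within each run the two texts agree after the first reset, so
$$d(v,v')\le h+\sum_{j\in J}r_j .$$
This bounds the expected cost of each move, measured on the whole word:

- Resampling one seed costs $O(1)$.
- A splice of $b$ blocks of length $B_i$ makes at most $2bB_i$ edits and leaves at most three runs, at fixed positions. It costs $O(bB_i)$.
- A refresh of $B_i^2$ seeds changes a set $S$ with $\mathbb E|S|\le B_i^{3/2}$. It costs at most $\mathbb Er_0+\mathbb E\sum_{j\in S}(1+r_j)$, which is $O(B_i^{7/4})$ by Cauchy-Schwarz.

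Reversed moves have the same costs. The total cost per seed and per unit of time is
$$O(\rho_0)+\sum_iB_i^{-2}\,O\Big(B_i\sum_{b\le B_i}\frac{bB_i}{\lambda_i^2b^2}+\lambda_iB_i^{7/4}\Big)=O(1)+\sum_iO\big(\lambda_i^{-1}+\lambda_iB_i^{-1/4}\big)=O(1).$$
Finally, $\mathbb E\,d(V_0,V_0)=O(1)$. The triangle inequality along the trajectory concludes the proof. ∎

## B Proof of Proposition 4.2

**One coordinate.** Let $\psi(t)=t-1-\log t\ge0$, and put
$$u=Kg,\qquad v=g/u,\qquad f=u^{-q/2}.$$
Then $\tau\mathcal Lu=(v-1)u$. Rescale $g$ so that $\mathbb Ef^2=1$, and define
$$\Delta=-\mathbb E\log v,\qquad m=-\mathbb E\log f^2=q\,\mathbb E\log u,\qquad h=\mathbb E(f-1)^2 .$$
The claim is that $\mathbb E\log g\le0$, which is equivalent to $m\le q\Delta$. Note that $h=2(1-\mathbb Ef)\le2\operatorname{Var}f$.

For $x,y>0$, Cauchy-Schwarz on the interval between them gives
$$(x-y)(y^{-1}-x^{-1})\ge(\log x-\log y)^2,$$
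$$(x-y)(y^{-q-1}-x^{-q-1})\ge\tfrac4q\,(x^{-q/2}-y^{-q/2})^2 .$$
Pair the equation $\tau\mathcal Lu=(v-1)u$ first with $-u^{-1}$ and then with $-u^{-q-1}$. Reversibility, the spectral gap and $\gamma\tau=4q$ give
$$4q\operatorname{Var}(\log u)\le\mathbb E(1-v)=\Delta-\mathbb E\psi(v),\tag{5}$$
$$8h\le16\operatorname{Var}f\le\mathbb E\big[(1-v)f^2\big].\tag{6}$$
In particular, $h\le1/8$.

Set $y=(1+f^2)/2$. We have $\psi(v)+\psi(y)-(1-v)(y-1)=\psi(vy)\ge0$, and also $\psi(y)\le(y-1)^2/y\le(f-1)^2$. Therefore
$$(1-v)(f^2-1)\le2\psi(v)+2(f-1)^2 .$$
Insert this in (6). Since $\mathbb E(1-v)\ge0$ by (5), we get $8h\le2\Delta+2h$. Thus $h\le\Delta/3$.

Next, $m=\mathbb E\psi(f^2)\ge0$, and
$$\psi(f^2)=(f-1)^2+2\psi(f)\le(f-1)^2+(f-1)\log f^2 .$$
By (5), $\log f^2$ has variance at most $q\Delta/4$. Cauchy-Schwarz yields
$$m\le h+\sqrt h\,\big(m+\tfrac12\sqrt{q\Delta}\big).$$
Using $\sqrt h\le1/2$ and $q\ge2$,
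$$m\le2h+\sqrt{hq\Delta}\le\big(\tfrac23+\sqrt{q/3}\big)\Delta\le q\Delta .$$

**Products.** Suppose that $K_1$ and $K_2$ satisfy the inequality, and put $\tilde g=\exp(\mathbb E_2\log g)$. The geometric mean is concave, so $\exp(\mathbb E_2\log K_1g)\ge K_1\tilde g$. Hence
$$\mathbb E_1\mathbb E_2(K_2K_1g)^{-q}\le\mathbb E_1\exp(-q\,\mathbb E_2\log K_1g)\le\mathbb E_1(K_1\tilde g)^{-q}\le\exp(-q\,\mathbb E\log g).$$
Induction on $M$ concludes the proof. ∎

## C Proof of Proposition 4.3

We use a consequence of data processing. For laws $P,Q$ and an event $G$,
$$\mathrm{KL}(P\|Q)\ge P(G)\log(1/Q(G))-\log2.\tag{7}$$
Applied to acceptance without any attack, (7) gives $\mathcal D\ge\frac12\log(1/P_{FA})$.

For the second bound, put $\Lambda=L/\kappa$ and $\beta=e^{-\kappa}$. Taking $C$ large makes $\Lambda$ large. Let $B$ be the largest $B_i\le\sqrt\Lambda$, so that $B>\Lambda^{1/4}$. Set
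$$\tau=\frac{\delta}{4C_1},\qquad q=\frac{\tau\log B}{16}\ge\frac{\delta\log\Lambda}{256\,C_1}\ge2 .$$

**The attack.** Given $X$, proceed as follows.

1. Draw seeds $U$ from $\pi^L$ conditioned on $\Phi(U)=X$.
2. Cut $U$ into blocks of length $B$ and a shorter remainder.
3. In each block, run the chain of Proposition 4.1 for an independent exponential time of mean $\tau$. Resample the remainder. Call the result $U'$.
4. Output $\Phi(U')$ if it is within $\delta L$ edits of $X$. Otherwise, output $X$.

Let $P$ be the law of $(k,U)$ under the scheme. Let $Q$ be its law when $X\sim p$ is independent of $k$. Under $Q$, the seeds have law $\pi^L$ and are independent of $k$. Data processing gives $\mathrm{KL}(P\|Q)\le\mathcal D$.

The kernel from $U$ to $U'$ satisfies (2). Indeed, resampling the remainder satisfies it by Jensen's inequality, and the product step of Appendix B applies.

**The edit limit.** Let $o(u)$ be the probability that the test in step 4 fails, given $U=u$. The distance $\mathrm{ed}(\Phi(U),\Phi(U'))$ is at most $B$ plus the sum of $d$ over the blocks. Under $Q$, these terms are independent and lie in $[0,B]$.

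Since $\delta\ge C/\log\Lambda$, the mean of this upper bound is at most
$$\delta L/4+C_1L/B+B\le\delta L/2$$
for large $C$. Since also $q\le\log\Lambda$, Hoeffding's inequality gives
$$\mathbb E_Q\,o(U)\le e^{-\delta^2L/(2B)}\le e^{-\kappa\delta^2\sqrt\Lambda/2}\le\beta^{q+1}.$$
Hence $Q(o(U)>\beta)\le\beta^q$.

**Robustly accepted texts are rare.** Let $s_k(u)=\mathbb P(\Phi(U')\notin A_k\mid U=u)$, for a fixed key $k$. Consider the event
$$G=\{\,p(A_k)\le\tfrac12\ \text{ and }\ s_k(U)-o(U)\le4\beta\,\}.$$
The miss probability of the attack is at least $\mathbb E_P(s_k(U)-o(U))_+$, and by assumption it is at most $\beta$. Also $\mathbb E\,p(A_k)\le1/8$. Two applications of Markov's inequality give $P(G)\ge1/2$.

Fix a key with $p(A_k)\le1/2$, and apply (2) to $g(u)=\beta+\mathbf 1\{\Phi(u)\notin A_k\}$. Since $\mathbb E\log g\ge\frac12\log\beta$,
$$\mathbb E(s_k+\beta)^{-q}\le\beta^{-q/2},\qquad\text{so}\qquad \pi^L(s_k\le5\beta)\le(36\beta)^{q/2}.$$
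Because $\beta\le e^{-8}<36^{-2}$,
$$Q(G)\le\beta^q+(36\beta)^{q/2}\le2\beta^{q/4}.$$
By (7) and $q\kappa\ge16$,
$$\mathcal D\ge\frac{q\kappa}8-\frac32\log2\ge\frac{q\kappa}{32}\ge\frac{\delta\kappa\log(L/\kappa)}{2^{13}C_1}.\qquad∎$$

## D Proof of Proposition 5.1

**Parameters.** Let $\varepsilon=1/6000$, and choose $\eta$ so that $\zeta=|\mathcal V|e^{-\eta/2}\le\min(1/2,H/20)$. Set
$$w=\Big\lceil\frac8H\log\frac{24\ell}{\varepsilon^3\theta}\Big\rceil,\qquad r=\frac{16\delta w}\varepsilon,\qquad n=\Big\lceil\frac{24e^{4\eta r}}{\varepsilon\theta}\Big\rceil,\qquad\delta_0=\min\Big(\frac\varepsilon{16},\frac{H\varepsilon}{512\eta}\Big).$$
Then $4\eta r\le Hw/8$. For large $C$, we have $w\le\ell/2$, and $n$ obeys the stated bound.

An edit script keeps, deletes or replaces each of the $w$ tokens, and inserts a word in each of $w+1$ slots. Summing over scripts,
$$\sum_ze^{-\eta\,\mathrm{ed}(v,z)/2}\le(1+\zeta)^w(1-\zeta)^{-(w+1)}\le e^{5\zeta w}\le e^{Hw/4}.$$
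The denominator of $R$ is at least 1. Together with the triangle inequality, this gives
$$\sum_z\sqrt{R(v,z)}\le e^{Hw/4},\qquad\sum_vR(v,z)\le e^{Hw/4},\qquad R(v',z)\ge e^{-2\eta\,\mathrm{ed}(v,v')}R(v,z).\tag{8}$$

**Distortion.** Given the drafts of chunk $i$, the index $Z$ has law $\bar a$. The minimum $T=\xi_{i,Z}/\bar a(Z)$ is standard exponential and independent of $Z$. The pair formed by the kept index and $Z$ takes the value $(j,z)$ with probability $a_{x_j}(z)/n$. The kept index is thus uniform and independent of the drafts, so $X\sim p$.

The same computation gives the law of the hidden variables given the output, whose chunks we call $X_1,\dots,X_N$. For chunk $i$, the index $Z$ has law $a_{X_i}$, the minimum $T$ is standard exponential, and the discarded drafts are samples from the LLM given the earlier chunks. All these variables are conditionally independent, within and across chunks. Conditioning also on $Y$ changes nothing, because the attack observes only $X$.

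**False alarms.** For a fixed text, each $S_{i,j}$ is standard exponential, and different values of $i$ use independent keys. There are at most $8^N$ nondecreasing sequences $(j_i)$ and $2^N$ sets of chunks. The acceptance probability is at most $16^N\theta^{N/2}=P_{FA}$.

**Misses.** Condition on $X$ and $Y$, and fix an optimal edit script. Charge each insertion to the preceding token of $X$, or to the first token if there is none. Since $L\le2N\ell$, at least $3N/4$ chunks carry at most $8\delta\ell$ edits. Call these chunks *light*.

Let $j_i$ be the number of tokens of $Y$ preceding the image of chunk $i$, divided by $\ell$ and rounded down. This sequence is nondecreasing and below $2N$. The image of a light chunk has length at most $2\ell$, so it lies in $(j_i\ell,(j_i+3)\ell]$.

Fix a light chunk $i$. Call a window *good* if its first token is not deleted and it carries at most $r$ edits. The chunk has at least $\ell/2$ windows, so the fraction that are not good is at most $16\delta+16\delta w/r\le2\varepsilon$.

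Good windows start at distinct positions of $Y$. Each is within $2r$ edits of the window of $Y$ starting there. Let $a'$ be the contribution of the good windows to $a_{X_i}$. By (8),
$$b_{j_i}\ge\tfrac16e^{-4\eta r}a' .$$

Each of the following three bounds holds with high probability.

- The total mass of $a_{X_i}-a'$ is at most $2\varepsilon$. Hence $a'(Z)\ge a_{X_i}(Z)/2$, except with probability $4\varepsilon$.
- We have $T\le1/\varepsilon$, except with probability $\varepsilon$.
- Write $\bar a(Z)/a_{X_i}(Z)=1/n+W$. A window of a discarded draft $x$ equals a given word with probability at most $e^{-Hw}$, so (8) gives $\mathbb Ea_x(z)\le e^{-3Hw/4}$. By Jensen's inequality and (8),
$$\mathbb E\sqrt W\le e^{-3Hw/8}\sum_z\sqrt{a_{X_i}(z)}\le\sqrt\ell\,e^{-Hw/8}.$$
Hence $W\le\ell e^{-Hw/4}/\varepsilon^2$, except with probability $\varepsilon$.

When all three hold,
$$S_{i,j_i}\le\frac{T\,\bar a(Z)}{b_{j_i}(Z)}\le\frac{12}\varepsilon e^{4\eta r}\Big(\frac1n+\frac{\ell e^{-Hw/4}}{\varepsilon^2}\Big)\le\theta .$$
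Light chunks violate one of the three bounds independently, each with probability at most $6\varepsilon$. A miss requires at least $N/4$ such chunks. Its probability is at most $2^N(6\varepsilon)^{N/4}\le e^{-N}$. ∎

## E Proof of Proposition 5.2

Use the embedding of Sect. 5.1, with $a_x$ now the uniform law on the pairs $(t,x[t])$ and the key indexed by such pairs. Distortion-freeness and the conditional laws are as in Appendix D.

Let $Y_i$ be the tokens of $Y$ at the positions of chunk $i$, and let $S_i=\min_z\xi_{i,z}/a_{Y_i}(z)$. The detector accepts if $S_i\le\theta=(2e)^{-2}$ for at least $N/2$ chunks. The false-alarm probability is at most $2^N\theta^{N/2}=e^{-N}$.

In a light chunk, the window named by $Z$ is untouched except with probability $16\delta_1w$. In that case $a_{Y_i}(Z)=a_{X_i}(Z)$. Moreover, $\mathbb EW\le e^{-Hw}$. Except with probability $2\varepsilon+16\delta_1w$, it follows that
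$$S_i\le\frac1\varepsilon\Big(\frac1n+\frac{e^{-Hw}}\varepsilon\Big).$$
Choose constants $n$ and $w$ that make this at most $\theta$. Then take $\delta_1=\varepsilon/(4w)$ and $C=\max(n,2w)$. Each light chunk fails with probability at most $6\varepsilon$, and the last step of Appendix D applies. ∎
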